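# The linear system left in the generalized canonical metric on the indefinite Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized canonical metrics remove the Lyapunov equation from optimization over the $n\times k$ matrices with $X^TAX=J$. In the known formulae, a $k\times k$ linear system still appears in either the inner product or the gradient. We ask how far it can be reduced among all tractable metrics $\mathrm{tr}(Z_1^T\mathbf M_XZ_2)$, measuring it by the degree of the denominator of the Levi-Civita connection. Let $A$ have inertia $(p,q)$, and suppose that both entries exceed those of $J$ by at least $2\log_2n+15$. We prove that this degree is at least $\min\{k-2,\,2\min(p,q,n-k)-O(\log n)\}$. Degree $2\min\{k,n-k,p,q\}$ always suffices, and a new metric achieves degree $k$ when $J$ has equally many positive and negative eigenvalues. For two infinite families we find the optimal degree exactly. Finally, for all inertias and $k\ge3$, we construct a metric outside the tractable format whose inner product, gradient and connection are all polynomial.

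## 1 Introduction

Trace minimization for definite pencils, linear response eigenvalue problems and some Procrustes problems are posed on the *indefinite Stiefel manifold* [2]
$$\mathcal M=\mathrm{iSt}_{A,J}(k,n)=\{X\in\mathbb R^{n\times k}: X^TAX=J\}.$$
Here $A$ is symmetric and nonsingular, and $J$ is symmetric with $J^2=I_k$. Riemannian methods on $\mathcal M$ use *tractable metrics* [2, 3],
$$g_X(Z_1,Z_2)=\mathrm{tr}(Z_1^T\mathbf M_XZ_2),$$
where $\mathbf M_X$ is symmetric positive-definite and smooth in $X$. Their gradients generally require a Lyapunov equation.

Tiep, An, Oanh and Son [1] showed that this equation becomes "solving-free" for the *generalized canonical metrics*. With $\Pi_X=I_n-XJX^TA$ and $\rho>0$, their two choices are
$$\mathbf M^{(1)}_X=\tfrac1\rho AXX^TA+(A\Pi_X)^2,\qquad \mathbf M^{(2)}_X=\tfrac1\rho AXX^TA+I_n-X(X^TX)^{-1}X^T .$$
The first has a polynomial inner product, but $(X^TX)^{-1}$ occurs in its gradient. The second has a polynomial gradient, but $(X^TX)^{-1}$ occurs in its inner product. Sato [4] derived the Levi-Civita connections and Hessians of both, and Peng and Gao [5] extended this geometry to general quadratic constraints. Second-order methods use the inner product and the gradient together, so they meet the inverse with either choice.

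This raises three questions. (1) Can a better $\mathbf M_X$ remove the remaining linear system? (2) If not, how small can the system be? (3) Does the obstacle lie in the manifold or in the form of the metric? We know of no earlier lower bound addressing them.

**Contribution.** Let $(p,q)$ and $(k_+,k_-)$ be the inertias of $A$ and $J$, and put
$$r=8\lceil\log_{16}(2n)\rceil+5<2\log_2n+15 .$$
Let $\mu$ be the least degree of a denominator of the Levi-Civita connection (Definition 2.1), over all tractable metrics. We prove the following.

- Always $\mu\le2\min\{k,n-k,p,q\}$. If $k_+=k_-$, a new generalized canonical metric gives $\mu\le k$.
- If $p-k_+\ge r$ and $q-k_-\ge r$, then $\mu\ge\min\{k-2,\ 2\min(p,q,n-k)-4r\}$.
- If $k_-<q<k/2$ and $p\ge k+r$, then $\mu=2q$.
- If $k_+=k_-$, $n$ is odd, $n\ge\frac32k+2r$ and $p-k_+,\,q-k_-\ge r$, then $\mu=k$.
- For $k\ge3$ and all inertias, there is a metric, not required to be tractable, that needs no division at all.

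The lower bounds allow matrix exponentials at no charge. They bound the total order of the linear systems with quadratic coefficients that must be solved, and are not flop bounds.

Several ideas are borrowed. Topological obstructions for stably free modules appear in Raynaud [6]; see also [7]. The passage from symmetric forms on a real variety to equivariant real bundles is that of [8]. Our invariant is a secondary characteristic class in the sense of [9], and its construction rests on Stong's theorem [10]. Degeneration to a highest weight vector is a standard device. Section 5 makes explicit the cancellation argument behind the parallelizability of Stiefel manifolds [11, 12].

**Outline.** Section 2 defines denominators. Section 3 gives the upper bounds and Section 4 the lower bound. The division-free metric is constructed in Section 5, and examples follow in Section 6.

**Notation.** We write $a=p-k_+$, $b=q-k_-$ and $m=a+b=n-k$. The orthogonal Stiefel manifold is $\mathrm{St}(k,n)$, and $e_i$ is a standard basis vector. Transposes of complex matrices involve no conjugation. In a direct sum of bundles, $\mathbb R^j$ denotes the trivial bundle.

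## 2 Preliminaries

A substitution $X\mapsto RXO$, with $R$ nonsingular and $O$ orthogonal, preserves tractability and the degrees of polynomials. We therefore assume
$$A=\mathrm{diag}(I_p,-I_q),\qquad J=\mathrm{diag}(I_{k_+},-I_{k_-}).$$

The matrix $\Pi_X$ projects onto $\mathcal C_X=\ker(X^TA)$ along $\mathrm{span}\,X$. Each tangent vector is uniquely of the form
$$Z=XJ\Omega+K,\qquad \Omega=X^TAZ\ \text{skew-symmetric},\quad X^TAK=0. \tag{1}$$
The map $\mathscr P_XY=Y-XJ\,\mathrm{sym}(X^TAY)$ projects onto $T_X\mathcal M$.

To any metric $g$ we attach three maps on $\mathcal M$, with arguments $Y,Y_1,Y_2\in\mathbb R^{n\times k}$:

- the *inner product* $G(X)(Y_1,Y_2)=g_X(\mathscr P_XY_1,\mathscr P_XY_2)$;
- the *gradient map* $H(X)$, defined by $\mathrm{grad}f(X)=H(X)\nabla\bar f(X)$ for smooth extensions $\bar f$ of $f$;
- the *connection* $\Gamma(X)(Y_1,Y_2)=\Gamma_X(\mathscr P_XY_1,\mathscr P_XY_2)$, where $\nabla_ZU=\mathrm DU[Z]+\Gamma_X(Z,U)$ is the Levi-Civita connection.

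The map $\Gamma$ is what is needed for the Hessian form
$$g_X(\mathrm{Hess}f[Z_1],Z_2)=\mathrm D^2\bar f[Z_1,Z_2]-\langle\nabla\bar f,\Gamma_X(Z_1,Z_2)\rangle .$$

A tractable metric is generalized canonical if $\mathbf M_X-\rho^{-1}AXX^TA$ is positive semidefinite with kernel $\mathrm{span}\,X$. In that case [1, Sect. 3]
$$H(X)Y=\rho XJ\,\mathrm{skew}(JX^TY)+(\mathbf M_X^{-1}-\rho XX^T)Y. \tag{2}$$

Let $\mathcal M_{\mathbb C}$ be the manifold of complex solutions of $X^TAX=J$.

**Definition 2.1.** Let $\varphi$ be a real polynomial with no zero on $\mathcal M$. It is a *denominator* of a map on $\mathcal M$ if the map extends holomorphically to
$$\mathcal U_\varphi=\{X\in\mathcal M_{\mathbb C}:\varphi(X)\ne0\}.$$

A formula built from sums, products, entire functions and inverses of polynomial matrices $B_j(X)$, nonsingular on $\mathcal M$, has the denominator $\prod_j\det B_j$.

**Lemma 2.2.** *A common denominator of $G$ and $H$ is a denominator of $\Gamma$.*

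*Proof.* Take the polynomial vector fields $U_i(X)=\mathscr P_XY_i$. Koszul's formula gives $g(\nabla_{U_1}U_2,U_3)=\langle C(X),Y_3\rangle$, where $C$ is built from $G$, its derivatives and polynomials. Then $\Gamma(X)(Y_1,Y_2)=H(X)C(X)-\mathrm DU_2[U_1]$. ∎

Suppose $a,b\ge1$. By Witt's theorem, $\mathrm O(A)=\{Q:Q^TAQ=A\}$ acts transitively on $\mathcal M$, and its stabilizer $\mathrm O(a,b)$ meets every component. Hence $\mathcal M$ is connected. In the same way $\mathcal M_{\mathbb C}$ is connected, and so is $\mathcal U_\varphi$. Since $\mathcal M$ is the real locus of $\mathcal M_{\mathbb C}$, a holomorphic identity valid on an open piece of $\mathcal M$ persists under analytic continuation.

## 3 Tractable metrics with small denominators

In our normalized coordinates, the denominator of $\mathbf M^{(2)}_X$ can have lower degree than its formula suggests.

**Proposition 3.1.** *For $\mathbf M_X^{(2)}$, the maps $G,H,\Gamma$ have a common denominator of degree at most $2\min\{k,m,p,q\}$.*

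*Proof.* We have $(\mathbf M_X^{(2)})^{-1}=\rho XX^T+\Pi_X\Pi_X^T$ [1], so $\varphi=\det(X^TX)$ is a common denominator. It has degree $2k$.

Let $X_+$ and $X_-$ be the first $p$ and last $q$ rows of $X$. On $\mathcal M_{\mathbb C}$ we have $X^TX=J+2X_-^TX_-=2X_+^TX_+-J$. Therefore
$$\varphi=\pm\det(I_q+2X_-JX_-^T)=\pm\det(I_p-2X_+JX_+^T),$$
which gives the degrees $2q$ and $2p$.

Next, choose $Y\in\mathbb C^{n\times m}$ with $X^TAY=0$ and $Y^TAY=I_m$. Put $E=[X\ \,Y]$ and $S=\mathrm{diag}(J,I_m)$. Then $\det(E)^2=\det A\det J$ and $(E^TE)^{-1}=SE^TES$. Jacobi's complementary minor identity gives $\varphi=\det A\det J\,\det(Y^TY)$. Finally, $\det(Y^TY)$ is the sum of the principal $m\times m$ minors of $YY^T=A-XJX^T$, which has degree at most $2m$. ∎

By the Woodbury identity, one matrix of order $\min\{k,p,q\}$ suffices for all solves. When $k_+=k_-$, a different metric needs only order $k/2$.

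**Proposition 3.2.** *Let $k_+=k_-$. Split $X=[X_1\ X_2]$ into equal halves and set*
$$U=X_1+X_2,\qquad N_X=I_n-U(U^TU)^{-1}U^T-AU(U^TU)^{-1}U^TA .$$
*Then*
$$\mathbf M_X=\tfrac1\rho AXX^TA+\Pi_X^TN_X\Pi_X,\qquad \mathbf M_X^{-1}=\rho XX^T+\Pi_XN_X\Pi_X^T$$
*define a generalized canonical metric. Its maps $G,H,\Gamma$ have the denominator $\det(U^TU)$, of degree $k$.*

*Proof.* We drop the subscript $X$. The matrix $U$ has full rank and $U^TAU=0$, so $N$ is the Euclidean orthogonal projector onto $\mathrm{span}(U,AU)^\perp$.

Both $N$ and $\Pi$ annihilate $U$ and have range in $\mathcal S=\ker(U^TA)$. For $y\in\mathcal S$ we have $y-Ny\in\mathrm{span}\,U$ and $y-\Pi y\in\mathrm{span}\,X\cap\mathcal S=\mathrm{span}\,U$. Hence $N\Pi N=N$ and $\Pi N\Pi=\Pi$.

Since $\Pi X=0$ and $X^TA\Pi=0$, the product of the two displayed matrices is
$$AXJX^T+\Pi^TN\Pi N\Pi^T=AXJX^T+\Pi^T=I_n .$$
Thus the semidefinite matrix $\mathbf M_X$ is definite. Now apply (2) and Lemma 2.2. ∎

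## 4 A lower bound for all tractable metrics

Set $\kappa=\lfloor k/2\rfloor$ if $m$ is odd and $\kappa=\lfloor(k-1)/2\rfloor$ if $m$ is even.

**Theorem 4.1.** *Let $\varphi$ be a denominator of the connection of a tractable metric. Then $\deg\varphi\ge2L$ in each of the following cases:*

1. *$a\ge r$, $b\ge r$ and $L=\min\{\kappa,\,p-r,\,q-r,\,m-2r\}$;*
2. *$b\ge1$, $p\ge k+r$, $k_-<\kappa$ and $L=\min\{\kappa,q\}$.*

The idea is as follows. A polynomial of low degree misses a suitably placed compact Stiefel manifold $V\subset\mathcal M_{\mathbb C}$. A tractable metric with no pole on $V$ produces a real vector bundle on the quotient of $V$ by complex conjugation. A mod 4 invariant shows that this bundle cannot exist.

### 4.1 A secondary characteristic class

Write $BO\langle j\rangle$ and $BU\langle j\rangle$ for the $(j-1)$-connected covers of the stable classifying spaces. We use the following consequence of Stong's computation [10].

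> Let $B=BO$ with $4\mid j$, or $B=BU$ with $2\mid j$. The algebra $H^*(B\langle j\rangle;\mathbb Z/2)$ is generated by classes pulled back from the Eilenberg–MacLane space $K(\pi_jB,j)$, together with classes of degree at least $2^{j/2}$.

In particular, the map $B\langle j+1\rangle\to B\langle j\rangle$ is zero on mod 2 cohomology in positive degrees below $2^{j/2}$.

Let $\xi$ denote the bundle with fibre $\ker Y^T$ over a point $Y$ of an orthogonal Stiefel manifold.

**Lemma 4.2.** *Let $d$ be odd with $r\le d\le n-2$. To each complex vector bundle $\zeta$ of rank $d$ over an $(r-1)$-connected CW complex $Q$ one can assign a class $t(\zeta)\in H^{2d+1}(Q;\mathbb Z/4)$, natural for maps between such complexes, such that:*

- *(a) $t(E\otimes\mathbb C)$ reduces to $0$ mod 2 for every real bundle $E$ of rank $d$;*
- *(b) on $W=\mathrm{St}(2,d+2)$, one has $t(\xi\otimes\mathbb C)[W]=2$.*

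*Proof.* Put $\nu=r-5$ and $j=\nu+4$. Then $8\mid\nu$ and $2d+2<2n\le2^{\nu/2}$. Regard the covers as fibrations, and let $BU(d)\langle j\rangle$ and $BO(d)\langle j\rangle$ be the preimages of $BU(d)\subset BU$ and $BO(d)\subset BO$.

The Chern class $c_{d+1}$ and the Stiefel–Whitney class $w_{d+1}$ lift uniquely to relative classes
$$\hat c\in H^{2d+2}(BU,BU(d);\mathbb Z),\qquad \hat w\in H^{d+1}(BO,BO(d);\mathbb Z/2).$$
Complexification pulls $\hat c$ back to $\hat w^2$ mod 2. Indeed, this holds for the absolute classes, and the relative groups inject into the absolute ones.

Both maps in $BU\langle\nu+4\rangle\to BU\langle\nu+2\rangle\to BU\langle\nu\rangle$ vanish on mod 2 cohomology in degree $2d+2$. By the coefficient sequence $\mathbb Z/2\to\mathbb Z/4\to\mathbb Z/2$, their composite vanishes on mod 4 cohomology in that degree. Hence, on the pair $(BU\langle j\rangle,BU(d)\langle j\rangle)$,
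$$\hat c\bmod4=\delta t\quad\text{for some }t\in H^{2d+1}(BU(d)\langle j\rangle;\mathbb Z/4).$$
Fix such a $t$. As $Q$ is $j$-connected, the classifying map of $\zeta$ lifts to $BU(d)\langle j\rangle$, uniquely up to homotopy. Define $t(\zeta)$ by pulling back.

(a) The class $w_{d+1}$ vanishes on $BO\langle\nu+1\rangle$, hence on $BO\langle j\rangle$. On the pair $(BO\langle j\rangle,BO(d)\langle j\rangle)$ we obtain
$$\delta(t\bmod2)=\hat w^2=\hat w\smile w_{d+1}=0 .$$
So $t\bmod 2$ extends to $BO\langle j\rangle$. By Stong's theorem it vanishes on $BO(d)\langle j+1\rangle$, and the classifying map of $E$ lifts to this space.

(b) The manifold $W$ bounds the unit disc bundle $\mathbb D$ of $T=TS^{d+1}$. Over $\mathbb D$, the bundle $T$ has a tautological section, which is nonzero on $W$ and has complement $\xi$ there. Thus $T\otimes\mathbb C$ defines a map $(\mathbb D,W)\to(BU(d+1),BU(d))$.

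Under this map, $\hat c$ pulls back to the relative Euler class of the section in $T\oplus T$. Up to sign, that is the Thom class of $T$ times the Euler class of $T$. Its value on $[\mathbb D,W]$ is $\pm\chi(S^{d+1})=\pm2$. Since $\mathbb D$ is $d$-connected, the map lifts to $BU\langle j\rangle$. Therefore $t(\xi\otimes\mathbb C)[W]=(\delta t)[\mathbb D,W]=2$. ∎

### 4.2 An obstruction on a compact Stiefel manifold

Let $J'$ be a diagonal $k'\times k'$ matrix with entries $\pm1$, where $k'\ge2$. Let $A'=\mathrm{diag}(J',I_{a'},-I_{b'})$ have order $d+2\le n$, with $d$ odd. Define
$$V=\mathrm{St}(k',d+2),\qquad \tau(Y)=A'YJ',$$
and let $\pi:V\to V/\tau$ be the quotient map. The matrix $Y_0=[e_1,\dots,e_{k'}]$ is fixed by $\tau$.

**Proposition 4.3.** *Assume that $a',b'\ge1$, that $a'\ge r$ if $J'$ has an entry $+1$, and that $b'\ge r$ if $J'$ has an entry $-1$. Then $V$ and the fixed set $F$ of $\tau$ are $(r-1)$-connected. Moreover, no real bundle $E$ on $V/\tau$ satisfies*
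$$\pi^*E\otimes\mathbb C\cong(\xi\oplus\mathbb R^{k'-2})\otimes\mathbb C .$$

*Proof. Connectivity.* The space $V$ is $(a'+b'-1)$-connected, and $d\ge a'+b'>r$. If $J'$ has inertia $(k'_+,k'_-)$, then
$$F=\mathrm{St}(k'_+,k'_++a')\times\mathrm{St}(k'_-,k'_-+b').$$
Each factor is a point or is $(r-1)$-connected.

The group $C_2=\{1,\tau\}$ acts freely off $F$. Hence $V/\tau$ is the homotopy pushout of
$$F\longleftarrow F\times BC_2\longrightarrow V\times_{C_2}EC_2 .$$
The right-hand map is $(r-1)$-connected because $F\to V$ is. So $F\to V/\tau$ is $(r-1)$-connected, and therefore so is the space $V/\tau$. Lemma 4.2 thus applies to $V$, $W$ and $V/\tau$.

*A cycle.* Let $\Sigma$ consist of the pairs $(P,\theta)$, where $P$ is an oriented plane in $\mathbb R^{d+2}$ and $\theta\in\mathbb R/2\pi\mathbb Z$, modulo $(P,\theta)\sim(-P,-\theta)$. It is a closed connected manifold of dimension $2d+1$.

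The oriented planes form a complex quadric of odd dimension $d$, on which $P\mapsto-P$ is complex conjugation. This map reverses orientation, as does $\theta\mapsto-\theta$. Hence $\Sigma$ is orientable.

Let $R_{P,\theta}$ be the rotation of $P$ through $\theta$, and define $f:\Sigma\to V$ by $f(P,\theta)=R_{P,\theta}Y_0$.

We claim that the composite $\Sigma\to V\to W$, which keeps the first two columns, has odd degree. Take $(y_1,y_2)\in W$ with $y_1-e_1$ and $y_2-e_2$ independent. A product of two Householder reflections is a plane rotation sending $(e_1,e_2)$ to $(y_1,y_2)$. Its plane must be $\mathrm{span}(y_1-e_1,y_2-e_2)$, and its angle is then determined. So each point of a nonempty open set has exactly one preimage, which proves the claim.

The map $f$ intertwines $\tau$ with the involution $(P,\theta)\mapsto(A'P,\theta)$. This involution is nontrivial because $A'\ne\pm I$. In an equivariant triangulation it exchanges the top simplices of $\Sigma$ in pairs. Therefore
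$$\pi_*f_*[\Sigma]=0\quad\text{in }H_{2d+1}(V/\tau;\mathbb Z/2). \tag{3}$$

*Contradiction.* The bundle $\xi\oplus\mathbb R^{k'-2}$ is the pullback of $\xi$ from $W$. By Lemma 4.2(b), the class $t$ of its complexification takes the value $2$ on $f_*[\Sigma]$.

If $E$ exists, this class equals $\pi^*t(E\otimes\mathbb C)$. By Lemma 4.2(a), $t(E\otimes\mathbb C)$ is the image of a mod 2 class under $\mathbb Z/2\to\mathbb Z/4$. By (3), its value on $\pi_*f_*[\Sigma]$ is $0$, a contradiction. ∎

### 4.3 Avoiding the zeros of a polynomial of low degree

For integers $0\le\ell_\pm\le k_\pm$, put
$$\ell=\ell_++\ell_-,\qquad a'=a-\ell_-,\qquad b'=b-\ell_+ .$$
Call $(\ell_+,\ell_-)$ *admissible* if

- $\ell<\kappa$ and $a',b'\ge1$;
- $a'\ge r$ unless $\ell_+=k_+$;
- $b'\ge r$ unless $\ell_-=k_-$.

Let $d$ be the odd number in $\{m,m+1\}$, and put $k'=\ell+2+d-m$. The inequality $\ell<\kappa$ says exactly that $k'\le k-\ell$. We may therefore choose $J'$ of order $k'$ with at most $k_+-\ell_+$ positive and at most $k_--\ell_-$ negative entries. These data satisfy $k'+a'+b'=d+2$ and all hypotheses of Proposition 4.3.

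**Lemma 4.4.** *Let $(\ell_+,\ell_-)$ be admissible, and let $\varphi$ be a real polynomial of degree at most $2\ell+1$ with no zero on $\mathcal M$. Then there is a continuous map $\iota:V\to\mathcal U_\varphi$ such that*
$$\iota(\tau Y)=\overline{\iota(Y)},\qquad \iota^*\mathcal C\cong(\xi\oplus\mathbb R^\ell)\otimes\mathbb C ,$$
*where $\mathcal C$ is the complex bundle with fibres $\ker(X^TA)$.*

*Proof.* Orthogonality in $\mathbb R^n$ and $\mathbb C^n$ refers here to the form $x^TAy$. Since $\mathcal M$ is connected, we may assume $\varphi>0$ on $\mathcal M$.

*Step 1: a limit of translates.* Admissibility gives $p,q\ge\ell+1$. Choose mutually orthogonal hyperbolic pairs $(u_i,v_i)$ for $1\le i\le\ell+1$, and put $\mathcal N=\mathrm{span}(u_1,\dots,u_\ell)$.

Let $\mathcal F$ be the finite-dimensional real space of functions on $\mathcal M_{\mathbb C}$ spanned by the translates $X\mapsto\varphi(Q^{-1}X)$, $Q\in\mathrm O(A)$. The torus $u_i\mapsto s_iu_i$, $v_i\mapsto s_i^{-1}v_i$, with real $s_i\neq0$, splits $\mathcal F$ into weight spaces $\mathcal F_\lambda$. The weights $\lambda\in\mathbb Z^{\ell+1}$ satisfy $\sum|\lambda_i|\le2\ell+1$, and their set is invariant under signed permutations. So the lexicographically largest weight $\lambda$ has $\lambda_1\ge\dots\ge\lambda_{\ell+1}\ge0$.

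Some translate of $\varphi$ has a nonzero component $\varphi_0\in\mathcal F_\lambda$. Apply to it the torus elements $s_i=s^{\alpha_i}$, with $\alpha_1\gg\dots\gg\alpha_{\ell+1}>0$, and let $s\to\infty$. This shows that $\varphi_0$ is a limit of positive multiples of translates of $\varphi$. In particular, $\varphi_0\ge0$ on $\mathcal M$.

The torus element with $s_i=-1$ and all other entries $1$ multiplies $\varphi_0$ by $(-1)^{\lambda_i}$. Hence every $\lambda_i$ is even. The bound on $\sum|\lambda_i|$ now forces $\lambda_{\ell+1}=0$.

*Step 2: invariance of $\varphi_0$.* Identify the Lie algebra of $\mathrm O(A)$ with $\Lambda^2\mathbb R^n$. The subalgebra annihilating $\mathcal N$ is
$$\Lambda^2\mathcal N^\perp=(\mathcal N\wedge\mathcal N^\perp)\oplus\Lambda^2\mathcal R_0 ,$$
where $\mathcal R_0$ is the orthogonal complement of the first $\ell$ pairs. The first summand raises weights lexicographically, so it annihilates $\mathcal F_\lambda$.

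The second summand preserves the first $\ell$ entries of a weight. By maximality and sign symmetry, $\lambda$ is the only weight beginning with $\lambda_1,\dots,\lambda_\ell$. So $\Lambda^2\mathcal R_0$ acts on $\mathcal F_\lambda$, and its nonzero element $u_{\ell+1}\wedge v_{\ell+1}$ acts as zero. This algebra is simple because $\dim\mathcal R_0=n-2\ell\ge5$. Hence it acts as zero.

Thus $\varphi_0$ is invariant under every connected Lie group of complex $A$-isometries that fixes $\mathcal N$ pointwise.

*Step 3: a base point.* Consider the $X\in\mathcal M$ for which $\mathcal S_2=\mathrm{span}\,X\cap\mathcal N^\perp$ has dimension $k-\ell$ and inertia $(k_+-\ell_+,k_--\ell_-)$. They form an open set.

This set is nonempty. Given any $X$, add to $\ell_+$ positive columns and $\ell_-$ negative columns orthonormal vectors of $\mathcal C_X$ of the opposite signs. The sums span an isotropic subspace for which the condition holds, and Witt's theorem moves this subspace to $\mathcal N$. By analyticity, we can pick $X_*$ in the open set with $\varphi_0(X_*)\ne0$.

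Let $\mathcal S_1$ be the orthogonal complement of $\mathcal S_2$ in $\mathrm{span}\,X_*$. It pairs perfectly with $\mathcal N$, so $\mathcal S_1\oplus\mathcal N$ is nondegenerate of inertia $(\ell,\ell)$. The space $(\mathcal S_1\oplus\mathcal N)^\perp$ is then the orthogonal sum of $\mathcal S_2$ and a space $\mathcal S_3$ of inertia $(a',b')$.

*Step 4: the map.* Form a real matrix $B$ with $B^TAB=A'$ from $k'$ vectors of an orthonormal basis of $\mathcal S_2$, followed by an orthonormal basis of $\mathcal S_3$. Let $\Lambda$ be diagonal with entries in $\{1,\mathrm i\}$ and $\Lambda^2=A'$.

For $R\in\mathrm{SO}(d+2)$, define a complex $A$-isometry $Q_R$ by $Q_RB\Lambda=B\Lambda R$ and $Q_R=I$ on $(\mathrm{span}\,B)^\perp$. It fixes $\mathcal N$ pointwise, and $\overline{Q_R}=Q_{A'RA'}$. If $RY_0=Y_0$, then $Q_RX_*=X_*$. Therefore
$$\iota_0(RY_0)=Q_RX_*$$
defines a map $V\to\mathcal M_{\mathbb C}$ that intertwines $\tau$ with conjugation.

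The fibre of $\mathcal C$ at $\iota_0(Y)$ is the sum of $B\Lambda(\ker Y^T\otimes\mathbb C)$ and a fixed $\ell$-dimensional space, namely the complexified orthogonal complement of $\mathcal S_1$ in $\mathcal S_1\oplus\mathcal N$. So $\iota_0^*\mathcal C$ has the required form.

By Step 2, $\varphi_0$ is a nonzero constant on the compact set $\iota_0(V)$. By Step 1, some translate $\varphi(Q^{-1}\,\cdot)$ with $Q$ real has no zero there. Take $\iota=Q^{-1}\iota_0$. ∎

### 4.4 Proof of Theorem 4.1

Assume $L\ge1$ and put $\ell=L-1$. In case 1,
$$\min\{k_+,b-r\}+\min\{k_-,a-r\}=\min\{k,\,p-r,\,q-r,\,m-2r\}\ge\ell ,$$
so there is an admissible pair with sum $\ell$. In case 2, the pair $\ell_-=k_-$, $\ell_+=\ell-k_-$ is admissible, since $a'=p-k\ge r$ and $b'=q-\ell\ge1$.

Suppose that $\deg\varphi\le2\ell+1$, and take $\iota$ from Lemma 4.4.

*The metric continues without degenerating.* The extension of $\Gamma$ is a holomorphic connection on $\mathcal U_\varphi$. In a coordinate ball, parallel transport of a tensor along the segments from a point produces a holomorphic tensor field.

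Start from $g$ at the real point $\iota(Y_0)$, in coordinates in which $\mathcal M$ is the real slice. The resulting field agrees with $g$ at real points, so it is parallel by the identity theorem. The same construction extends any parallel germ to a parallel field on a coordinate ball. Hence $g$ continues analytically along every path in $\mathcal U_\varphi$. Being parallel, it stays nondegenerate.

Since $V$ is simply connected, we obtain a continuous nondegenerate symmetric form, still called $g$, on $\iota^*T\mathcal M_{\mathbb C}$. It commutes with conjugation because the initial germ is real. Over $F$ it is the original metric, because $F$ is connected and $\iota(F)\subset\mathcal M$.

*Its restriction to $\mathcal C$ is nondegenerate.* This is where tractability is used. For real $X$, vectors $v,v'\in\mathcal C_X$, $z,z'\in\mathbb R^k$, and skew-symmetric $\Omega$,
$$g(vz^T,v'z'^T)=h(v,v')\,z^Tz',\qquad g(vz^T,XJ\Omega)=\beta(v)^T\Omega z, \tag{4}$$
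where $h(v,v')=v^T\mathbf M_Xv'$ and $\beta(v)=JX^T\mathbf M_Xv$. These are values of $g$:
$$h(v,v')=g(ve_1^T,v'e_1^T),\qquad \beta(v)_i=g\big(ve_j^T,XJ(e_ie_j^T-e_je_i^T)\big)\quad(j\ne i).$$
So $h$, $\beta$ and the identities (4) continue along with $g$.

Suppose that $h(v,\cdot)=0$ at a point of $V$. Choose $z\neq0$ with $\beta(v)\in\mathbb Cz$. As $z^T\Omega z=0$, (1) and (4) show that $vz^T$ is $g$-orthogonal to every tangent vector. Hence $v=0$.

*A real bundle on the quotient.* On each fibre of $\iota^*\mathcal C\subset V\times\mathbb C^n$, the real quadratic form $\mathrm{Re}\,h$ is nondegenerate and changes sign under multiplication by $\mathrm i$. Let $E_Y$ be the sum of its positive eigenspaces with respect to the Euclidean product of $\mathbb C^n=\mathbb R^{2n}$. These spaces form a real bundle of rank $m$ whose complexification is $\iota^*\mathcal C$.

Conjugation maps $E_Y$ onto $E_{\tau Y}$. For $Y\in F$, the form $h$ is positive-definite on real vectors. So $E_Y$ consists of the real vectors, and conjugation acts on it as the identity. The bundle therefore descends to a real bundle $E$ on $V/\tau$.

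By Lemma 4.4 and $\ell+d-m=k'-2$,
$$\pi^*(E\oplus\mathbb R^{d-m})\otimes\mathbb C\cong(\xi\oplus\mathbb R^{k'-2})\otimes\mathbb C .$$
This contradicts Proposition 4.3. ∎

### 4.5 Consequences

**Corollary 4.5.** *Assume either case of Theorem 4.1. Suppose that the connection of a tractable metric, or both its inner product and its gradient, is computed by sums, products, entire functions, and any number of solves with matrices $B_1(X),\dots,B_s(X)$. Suppose these matrices are nonsingular on $\mathcal M$ and have real polynomial entries of degree at most two. Then their orders add up to at least $L$.*

*Proof.* Apply Lemma 2.2 and Theorem 4.1 to $\prod_j\det B_j$. ∎

**Corollary 4.6.**

1. *If $a,b\ge r$, then $\min\{k-2,\,2\min(p,q,m)-4r\}\le\mu\le2\min\{k,m,p,q\}$.*
2. *If $k_-<q<k/2$ and $p\ge k+r$, then $\mu=2q$.*
3. *If $k_+=k_-$, $a,b\ge r$ and $m\ge k/2+2r$, then $k-2\le\mu\le k$. If moreover $n$ is odd, then $\mu=k$.*

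*Proof.* The upper bounds are Propositions 3.1 and 3.2. For part 1, use case 1 of Theorem 4.1 and $2\kappa\ge k-2$. For part 2, we have $k_-<q\le\kappa$, so case 2 gives $L=q$. For part 3, case 1 gives $L=\kappa$, which equals $k/2$ when $n$ is odd. ∎

## 5 A solving-free metric outside the tractable format

The obstruction disappears if the metric may mix the columns of $K$ with the entries of $\Omega$ in (1). The reason is that
$$\mathcal C_X\oplus\mathbb R^k\to\mathbb R^n=\mathbb R^m\oplus\mathbb R^k,\qquad (v,w)\mapsto v+Xw,$$
has the polynomial inverse $y\mapsto(\Pi_Xy,\,JX^TAy)$. The summand $\mathbb R^k$ appears on both sides, so it can be borrowed from $\Omega$ and used repeatedly.

Let $k\ge3$ and $s=\lfloor(k-1)/2\rfloor$. Given $Z=XJ\Omega+K$, proceed as follows.

1. Rearrange the strictly upper triangular entries of $\Omega$, in a fixed way, into a matrix $W\in\mathbb R^{k\times s}$ and a vector $\omega$ of leftover entries.
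2. Split $K$ into $\lceil k/s\rceil\le4$ column blocks $K_j$ of widths $s_j\le s$.
3. For each $j$ in turn, let $W_j$ be the first $s_j$ columns of the current $W$, and compute
$$\begin{bmatrix}B_j\\W_j'\end{bmatrix}=K_j+XW_j,\qquad B_j\in\mathbb R^{m\times s_j}.$$
Then overwrite $W_j$ by $W_j'$.
4. Return $\Phi_XZ=(B_1,B_2,\dots,W,\omega)\in\mathbb R^{mk+k(k-1)/2}$.

**Proposition 5.1.** *For $k\ge3$, the formula $g_X(Z_1,Z_2)=\langle\Phi_XZ_1,\Phi_XZ_2\rangle$ defines a Riemannian metric whose maps $G,H,\Gamma$ are polynomial in $X$, of degree bounded independently of $n$ and $k$. Given $AX$, its gradient costs $12nk^2+O(nk)$ flops.*

*Proof.* Step 3 is undone by setting
$$Y=\begin{bmatrix}B_j\\W_j'\end{bmatrix},\qquad W_j=JX^TAY,\qquad K_j=Y-XW_j .$$
For arbitrary $Y$ this gives $X^TAK_j=0$. Reversing the at most four rounds therefore yields an inverse $\Psi_X$ of $\Phi_X$, with range $T_X\mathcal M$. Both maps are polynomial of bounded degree, and $g$ is positive-definite.

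Let $\Psi_X^*$ be the Euclidean adjoint. For tangent $Z$,
$$g_X(\Psi_X\Psi_X^*Y,Z)=\langle\Psi_X^*Y,\Phi_XZ\rangle=\langle Y,Z\rangle .$$
Thus $H(X)=\Psi_X\Psi_X^*$. The formula in Lemma 2.2 shows that $\Gamma$ is polynomial of bounded degree.

In $\Psi_X$, the reversed rounds cost $4nk^2+O(nk)$ flops in total, and forming $XJ\Omega+K$ costs $2nk^2+O(nk)$. The adjoint uses the transposed products and costs the same. ∎

For comparison, the count in [1] for the gradient of $\mathbf M_X^{(2)}$ is about $10nk^2$ flops beyond the product with $A$. We make no claim about the conditioning of the new metric or the number of iterations it needs.

## 6 Examples

**The trace minimization test of [1].** Here $n=1000$, $k=500$, $(p,q)=(750,250)$ and $(k_+,k_-)=(400,100)$. Then $r=29$ and $\kappa=249$, and case 2 of Theorem 4.1 gives $498\le\mu\le500$. The formulae of [1] involve a system of order 500. Proposition 3.1 reduces this to 250, and by Corollary 4.5 no tractable metric can go below 249.

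**Lorentzian constraints.** Let $q=1$, $J=I_k$, $k\ge3$ and $n-1\ge k+r$. Then $\mu=2$. Division by the scalar $1+2\|X^Te_n\|^2$ is sufficient, and division cannot be avoided.

**Some hypothesis on $a$ and $b$ is necessary.** If $ab=0$, then $A$ is definite on $\mathcal C_X$. With the appropriate sign, both
$$\mathbf M_X=\tfrac1\rho AXX^TA\pm A\Pi_X\qquad\text{and}\qquad\mathbf M_X^{-1}=\rho XX^T\pm\Pi_XA^{-1}$$
are polynomial, so $\mu=0$.

Assuming only $a,b\ge1$ is not enough either. Take $A=\mathrm{diag}(I_4,-I_4)$ and $J=I_3$, so that $(a,b)=(1,4)$ and $\kappa=1$. The ternary cross product of the split octonions [13] gives a cubic polynomial $w(X)\in\mathcal C_X$ with $w^TAw=1$. Then
$$\mathbf M_X=\tfrac1\rho AXX^TA+2Aww^TA-A\Pi_X$$
is positive-definite, with the polynomial inverse $\rho XX^T+2ww^T-\Pi_XA^{-1}$. Again $\mu=0$.

## 7 Conclusions

Under the inertia conditions of Theorem 4.1, the linear system that remains in [1] can be shrunk only to a total order of $L$, whichever tractable metric is used. Generalized canonical metrics attain this bound in two infinite families. For $k\ge3$, leaving the tractable format removes the system altogether, at a similar cost per gradient.

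Two gaps remain. When $k_+\ne k_-$ and $k$ is small compared with $p$, $q$ and $n-k$, our bounds on $\mu$ differ by about a factor of two. We also do not know whether the logarithmic threshold $r$ can be replaced by a constant.
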